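# A Short Convergence Proof for Probabilistic Collision Checking using Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan & Manocha (2016) predict the collision status of a configuration or local path from nearby samples retrieved by locality-sensitive hashing (LSH). Their main theorem says that, with an effective classifier, the prediction converges to exact collision detection. We give a short, self-contained proof for independent samples, their point and line hash functions at a fixed design radius, and their table sizes. For $N$ samples and $k=o(N)$, a union bound shows that scanning the query's buckets returns the exact $k$ nearest neighbors with probability tending to one, provided the query meets the support of the sampling distribution. This settles both kinds of query and both kinds of error together. We also prove convergence for three concrete classifiers without assuming effectiveness, for compact obstacles and non-contact queries. The two classifiers for straight paths require a growing resolution, and one of them requires uniform sampling.**

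## I. Introduction

A sampling-based motion planner calls its collision checker many times, and nearby queries usually have the same answer. Pan & Manocha (2016), extending Pan et al. (2012), exploit this by storing earlier answers in hash tables and classifying each new query from its $k$ nearest neighbors ($k$-NN). Their Theorem 5 states that if the classifier is *effective*, meaning that its error tends to zero, then the whole procedure converges to exact collision detection. Their completeness and optimality results rest on this theorem.

The original proof invokes the approximate near-neighbor theorem for LSH, whose version for lines takes three further theorems and three appendices. It then separates false negatives from false positives, splits each into two cases, and evaluates a binomial sum. That sum treats the losses of different samples as independent, although all samples share the same hash functions.

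**Main Results:** We prove the theorem from one observation. The tables are sized to find a sample at distance $r$ with constant probability, so they almost never miss a sample within distance $r/2$. In a large database, all $k$ nearest neighbors are that close. Hashing therefore returns the exact neighbors with high probability, and the classifier sees no difference.

The proof consists of a monotonicity lemma, the law of large numbers and a union bound. It needs no near-neighbor theorem, no case analysis of errors and no independence between losses. As in the original analysis, the samples are independent and the tables grow with the database. We take the design radius to be fixed, let $k=o(N)$, and require the query to meet the support of the sampling distribution.

Section II reviews earlier work, and Section III fixes the model. Sections IV and V contain the entire proof. Section VI is a supplement that removes the effectiveness hypothesis for concrete classifiers, under geometric conditions stated there.

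## II. Related Work and Background

### A. Learned Collision Checking

Burns & Brock (2005) used locally weighted regression to predict collisions. The algorithm studied here is that of Pan & Manocha (2016), and we know of no proof of its convergence other than theirs. Tubul et al. (2025) bound the sample complexity of a different collision detector, based on support vector machines.

### B. Consistency of Nearest-Neighbor Rules

The fact that nearest neighbors approach the query goes back to Cover & Hart (1967). We use the standard argument from the law of large numbers, which also appears in the treatment of noiseless data by Györfi et al. (2026).

The closest results for inexact search are by Pestov (2011), who treats majority votes of approximate neighbors through Stone's theorem, and Efremenko et al. (2019), who treat votes within a hash bucket through missing-mass estimates. Both allow noisy labels, and both concern particular classifiers for point queries.

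### C. Locality-Sensitive Hashing

A random function is $(r,r(1+\epsilon),p_1,p_2)$-*sensitive* if it agrees with probability at least $p_1$ on items within distance $r$, and with probability at most $p_2$ on items farther apart than $r(1+\epsilon)$ (Indyk & Motwani 1998).

The formula $(1-p^M)^L$ for the probability of missing one item is standard (Andoni & Indyk 2008), also in exact search (Christiani et al. 2018). Dasgupta & Sinha (2013) use a union bound over the $k$ neighbors for random partition trees. None of these ingredients is new. Our contribution is to observe that they suffice for the collision checking theorem, with no increase in the number of tables.

## III. Overview

### A. Notations and Symbols

The configuration space is represented by a bounded Borel set $\mathcal C\subset\mathbb R^d$, with a Borel obstacle region $\mathcal C_{\rm obs}$. The database $\mathcal D$ consists of $N$ independent samples from a probability measure $\mu$ on $\mathcal C$. The original proof takes $\mu$ to be uniform. Each sample carries its exact status $y$, which is $1$ for collision and $0$ otherwise.

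A query $Q$ is a fixed configuration or local path, with exact status $y(Q)$. We write $\operatorname{dist}(\mathbf x,Q)$ for the Euclidean distance from $\mathbf x$ to the configuration, or to the line through the two endpoints of the path. For paths we take $d\ge2$.

Throughout, $Q$ meets the support of $\mu$. This is automatic when $\mu$ is uniform and $\mathcal C$ is the closure of an open set. The number of neighbors satisfies $k/N\to0$, which includes every fixed $k$. We denote by $S^*$ the $k$ labeled samples nearest to $Q$, with ties broken by sample index.

### B. Probabilistic Collision Checking

Fix a design radius $r>0$ and constants $0<p_2<p_1<1$. The algorithm uses $L$ tables, each keyed by $M$ hash functions, where

$$M=\lceil\log_{1/p_2}N\rceil,\qquad L=\lceil N^\rho\rceil,\qquad \rho=\frac{\log p_1}{\log p_2}.\tag{1}$$

These are the sizes in Theorems 1 and 4 of Pan & Manocha (2016), rounded up. The hash functions are independent of one another and of $\mathcal D$.

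A sample is a *candidate* if it shares the query's bucket in some table. The algorithm scans all candidates and keeps the $k$ nearest, with the same tie rule, or all of them if there are fewer than $k$. Call the result $S$.

A classifier then computes a label $c(Q,S)$. Any filtering of $S$ counts as part of the classifier. The final answer $\hat y(Q)$ is this label, unless a rejection rule calls the exact checker, in which case it is $y(Q)$. We allow any rejection rule.

## IV. Hash Functions for Point and Line Queries

Let $\mathbf u$ be a standard Gaussian vector, and let $b$ be independent and uniform on $[0,W)$. The *Gaussian hash* (Datar et al. 2004) and the *sign hash* (Charikar 2002) are

$$h(\mathbf z)=\lfloor(\mathbf u\cdot\mathbf z+b)/W\rfloor\qquad\text{and}\qquad h(\mathbf z)=\operatorname{sgn}(\mathbf u\cdot\mathbf z).$$

Point queries use the Gaussian hash directly. Line queries use either hash after the following embedding, due to Pan & Manocha (2016). Fix $R>1+\sup_{\mathcal C}\|\mathbf x\|^2$. For a sample $\mathbf x$ and a line through $\mathbf a$ with unit direction $\mathbf v$, put

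$$\mathbf X=\big(\mathbf x,\,1,\,\sqrt{R-1-\|\mathbf x\|^2}\big),\qquad \mathbf B=(\mathbf I\ \ {-\mathbf a}\ \ \mathbf 0)^T(\mathbf I-\mathbf v\mathbf v^T)(\mathbf I\ \ {-\mathbf a}\ \ \mathbf 0).$$

The sample is hashed as $\mathbf X\mathbf X^T$ and the line as $-\mathbf B$, with matrices read as vectors. In all cases we write $h(\mathbf x)$ and $h(Q)$ for the resulting values.

**Lemma 1:** For each of these schemes, $\mathbb P[h(\mathbf x)=h(Q)]=p_Q(\operatorname{dist}(\mathbf x,Q))$ for a strictly decreasing function $p_Q$.

*Proof:* Averaging over $b$ shows that the Gaussian hash agrees on two vectors at distance $s$ with probability

$$\varphi(s)=\mathbb E\max(0,\,1-s|G|/W),\qquad G\sim\mathcal N(0,1).$$

This is strictly decreasing, which settles point queries. By rotational symmetry, the sign hash agrees on two vectors at angle $\theta$ with probability $1-\theta/\pi$.

For a line at distance $s$ from $\mathbf x$, we have $\|\mathbf X\mathbf X^T\|=R$ and

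$$\langle\mathbf X\mathbf X^T,\mathbf B\rangle=(\mathbf x-\mathbf a)^T(\mathbf I-\mathbf v\mathbf v^T)(\mathbf x-\mathbf a)=s^2.$$

Hence, for the two hashes respectively,

$$p_Q(s)=\varphi\Big(\sqrt{R^2+\|\mathbf B\|^2+2s^2}\Big)\qquad\text{and}\qquad p_Q(s)=\frac1\pi\arccos\frac{s^2}{R\|\mathbf B\|}.$$

Both are strictly decreasing on their domains. ■

The constant $p_1$ in (1) is the agreement probability $p_Q(r)$ at the design radius, as in the original paper, or any positive lower bound for it.

## V. Asymptotic Property of the Collision Query

### A. Effective Classifiers

Pan & Manocha call a classifier effective if its error tends to zero as the database grows. Their definition does not say whether it receives exact or hashed neighbors, so we allow both. The classifier is *effective at $Q$* if

$$\mathbb P[c(Q,S^*)\ne y(Q)]\to0\qquad\text{or}\qquad\mathbb P[c(Q,S)\ne y(Q)]\to0.$$

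The first reading is the substantive one, because it assumes nothing about hashing.

### B. Convergence

**Theorem 1:** In the model of Sections III and IV, $\mathbb P[S\ne S^*]\to0$ as $N\to\infty$, for both point and path queries. Consequently, if the classifier is effective at $Q$, then $\mathbb P[\hat y(Q)\ne y(Q)]\to0$.

*Proof:* Let $T=\{\mathbf x\in\mathcal C:\operatorname{dist}(\mathbf x,Q)\le r/2\}$ and $q=p_Q(r/2)$. By Lemma 1, $q>p_1$. With $m=\log_{1/p_2}N$, Equation (1) gives

$$Lq^M\ge p_1^{-m}q^{m+1}=qN^\delta,\qquad\text{where }\ \delta=\frac{\log(q/p_1)}{\log(1/p_2)}>0.$$

A given point of $T$ therefore fails to be a candidate with probability at most

$$(1-q^M)^L\le e^{-qN^\delta}.\tag{2}$$

Condition on $\mathcal D$. If $T$ contains at least $k$ samples, then $S^*\subset T$. If every member of $S^*$ is a candidate, then $S=S^*$. A union bound over $S^*$ thus yields

$$\mathbb P[S\ne S^*]\le\mathbb P\big[\,|\mathcal D\cap T|<k\,\big]+k\,e^{-qN^\delta}.\tag{3}$$

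The first term tends to zero by the law of large numbers, since $\mu(T)>0$ and $k/N\to0$. The second tends to zero since $k\le N$.

Finally, $\hat y(Q)$ can be wrong only if $c(Q,S)$ is wrong, and the error probabilities of $c(Q,S)$ and $c(Q,S^*)$ differ by at most $\mathbb P[S\ne S^*]$. ■

**Remark** The proof uses only that the agreement probability is at least some $q>p_1$ within some positive distance of $Q$. It therefore covers every point hash whose agreement probability tends to $1$ as $\mathbf x\to Q$. This includes all $p$-stable hashes, and the sign hash when $Q\neq\mathbf 0$. It also covers an arbitrary sensitive family if $p_1$ is lowered by any amount. Appendix A shows that sensitivity alone is not enough.

**Remark** Our $r$ is the design radius of the hash family, as in Theorems 1–4 of the original paper. The original proof of Theorem 5 uses the same letter for the distance to the $k$-th neighbor, but treats the mass of that neighborhood as constant when taking the limit. Inequality (3) holds for each $N$, so it also permits shrinking radii. For point queries with $W/r$, $p_1$ and $p_2$ fixed, the numbers $q$ and $\delta$ are constant. By Chebyshev's inequality, any radii with $N\mu(T)/k\to\infty$ then suffice.

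## VI. Concrete Classifiers

Effectiveness is a hypothesis of the original theorem, so the proof of that theorem is complete. We now show that the hypothesis can be removed for three classifiers. The first two are from Pan & Manocha (2016), except that we let the subdivision in the second grow. Fix $t\in(0,1)$ and $\kappa\ge0$.

**(a) Point regression.** At a point $\mathbf z$, compute the estimate $\bar y+\Sigma_{xy}^T\Sigma_{xx}^{+}(\mathbf z-\bar{\mathbf x})$ from weighted means and covariances of its neighbors, where $+$ denotes the pseudoinverse. Report collision if the estimate exceeds $t$. If all neighbors have the same label, then $\Sigma_{xy}=0$ and the estimate equals that label.

**(b) Subdivided segment.** Divide the segment into $I$ equal parts, where $I\to\infty$ and $I\le N$. Let $c_i'$ be the estimate in (a) at the $i$-th midpoint, obtained by a point query. Choose $c^*\in\{0,1\}^I$ to minimize

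$$\sum_{i=1}^I(c_i-c_i')^2+\kappa\sum_{i=1}^{I-1}(c_i-c_{i+1})^2.$$

Report collision if $c_i^*=1$ and $c_i'>t$ for some $i$.

**(c) Line neighbors.** Make one line query, with $k\to\infty$. Report collision if some in-collision neighbor projects onto the segment.

Call $Q$ a *non-contact* query if it is disjoint from $\mathcal C_{\rm obs}$ or meets its interior. The interior is relative to $\mathcal C$ in (a) and (b), and to $\mathbb R^d$ in (c).

**Theorem 2:** In the model of Sections III and IV, let $\mathcal C_{\rm obs}$ be compact, and let $Q\subset\mathcal C$ be a non-contact query contained in the support of $\mu$. Then $\mathbb P[\hat y(Q)\ne y(Q)]\to0$ for (a) if $Q$ is a point, and for (b) if $Q$ is a segment. The same holds for (c) if $Q$ is a segment and $\mu$ is normalized Lebesgue measure on $\mathcal C$.

The proof is in Appendix B. The growth of $I$ and $k$ cannot be omitted, as Appendix A shows.

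## VII. Conclusion and Future Work

With independent samples and the prescribed table sizes, the hashed collision checker converges because its neighbor search becomes exact.

We make no claim about running time. At a fixed radius, (2) shows that with high probability a constant fraction of the samples are candidates. Like the original proof, ours does not treat a database whose contents depend on earlier predictions. Extending it to that setting is a natural next step.

## Appendix A: Two Counterexamples

*Sensitivity alone is insufficient.* Sample uniformly from $[0,1]$, with $\mathcal C_{\rm obs}=[0,\eta]$, $0<\eta<1$, and $Q=\eta/2$. Let $h$ be constant with probability $1/2$, and otherwise the indicator of $\mathcal C_{\rm obs}\setminus\{Q\}$. This family is $(1,1+\epsilon,\frac12,\frac14)$-sensitive, since the condition on distant pairs is vacuous.

For $N=4^M$ we have $L=2^M$. With probability $(1-2^{-M})^{2^M}\to1/e$, every table uses a nonconstant function. The candidates are then almost surely just the free samples. Classifier (a) errs on this event, although it is effective on exact neighbors. In particular, sensitivity does not justify multiplying the loss probabilities of different samples.

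*Paths require a growing resolution.* Sample uniformly from $[0,1]^2$, and let $Q$ join $(0,\frac12)$ to $(1,\frac12)$. Compare the empty scene with a scene containing a vertical strip of width $w\in(0,1)$.

Membership in $S^*$ depends only on second coordinates, so $S^*$ avoids the strip with probability $(1-w)^k$. On that event, $c(Q,S^*)$ receives the same input in both scenes. Its two error probabilities therefore sum to at least $(1-w)^k$, which does not vanish for fixed $k$. Likewise, for fixed $I$, classifier (b) misses in the limit any closed strip lying strictly between consecutive midpoints.

## Appendix B: Proof of Theorem 2

Fix $\eta\in(0,r/2]$. Cover $Q$ by finitely many balls of radius $\eta/2$ centered on $Q$. Each has positive mass. By the law of large numbers, with probability tending to one, every point of $Q$ has at least $k$ samples within distance $\eta$. We work on this event.

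By (2), the probability that any of the at most $N$ searches is inexact is at most $Nke^{-qN^\delta}\to0$. Here we use that $q$ is the same for all point queries. We may therefore assume that all searches are exact.

Suppose $Q$ is free, and take $\eta$ smaller than its distance from $\mathcal C_{\rm obs}$. Every estimate in (a) and (b) is then $0$. In (c), every neighbor is within $\eta$ of the line, so those that project onto $Q$ are free. All three answers are correct.

Suppose instead that $Q$ meets the interior of $\mathcal C_{\rm obs}$ at $\mathbf z$. Take $\eta$ so small that every point of $\mathcal C$ within $2\eta$ of $\mathbf z$ is in collision. Every point of $Q$ within $\eta$ of $\mathbf z$ then has estimate $1$, which settles (a).

In (b), these points include a run of $n$ consecutive midpoints, with $n\to\infty$. If $c^*$ vanished on the whole run, changing it to $1$ there would lower the objective by at least $n-2\kappa$. Thus, once $n>2\kappa$, some $i$ has $c_i^*=c_i'=1$. This settles (b).

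In (c), there is a subsegment of $Q$, of length $\lambda>0$, such that the solid cylinder $Z_s$ of radius $s$ around it lies in $\mathcal C_{\rm obs}$ for all small $s$. Let $T_s$ be the part of $\mathcal C$ within distance $s$ of the line, and let $\Delta=\operatorname{diam}\mathcal C$. The set $T_s$ lies in a cylinder of radius $s$ and length $\Delta$, so

$$\mu(T_s)\le(\Delta/\lambda)\,\mu(Z_s).$$

For large $N$, choose $s$ with $N\mu(Z_s)=\sqrt k$. The probability that $Z_s$ contains no sample is at most $e^{-\sqrt k}$. By Markov's inequality, the probability that $T_s$ contains more than $k$ samples is at most $\Delta/(\lambda\sqrt k)$. Both bounds tend to zero. Outside these two events, $S^*$ contains a sample from $Z_s$, which is in collision and projects onto $Q$. ■
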